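# A Subcubic Algorithm for the Half-Trek Criterion with up to $n^{1-\varepsilon}$ Identification Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-trek criterion (HTC) is the standard sufficient test for generic identification in linear structural causal models. It identifies the $n$ nodes of a mixed graph in rounds, and each node has its own flow problem with up to $\Theta(n^2)$ edges. Briefs and Bläser [2026] reduced the running time from $O(n^5)$ to $O(n^4)$. Even a linear-time flow algorithm would leave a cubic bound, because that is the total size of the flow networks.

We go below this bound. For every $\varepsilon\in(0,1)$ there are a $\delta>0$ and a randomized algorithm with one-sided error that computes the first $n^{1-\varepsilon}$ rounds on any mixed graph in time $O(n^{3-\delta})$. This uses the recent bound $\omega\le 9/4$ on the matrix multiplication exponent. The classical bound $\omega<2.38$ gives $n^{3/5}$ rounds. A supplied identification order can be verified in subcubic time with no limit on the number of rounds.

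Our main tool solves $n$ exact matching problems in induced subgraphs of one bipartite graph in amortized time $O(n^{2-\delta})$. It also computes all-pairs vertex connectivity in directed graphs in time $O(n^{4-\delta})$. The constants $\delta$ are very small, and graphs that need $n^{1-o(1)}$ rounds in an unknown order remain open.

## 1 Introduction

A linear structural causal model (SCM) expresses each observed variable as a linear combination of its direct causes plus an error term. A mixed graph records the assumptions. Its directed edges mark the coefficients that may be nonzero, and its bidirected edges mark the errors that may be correlated. With coefficient matrix $\Lambda$ and error covariance matrix $\Omega$, the observed covariance matrix is
$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$

### 1.1 Generic identification

A coefficient is generically identifiable if $\Sigma$ determines it for almost all parameters. The known complete methods for general graphs take at least exponential time [Dörfler et al., 2024]. Faster methods exist for trees [van der Zander, 2027] and for formulas of bounded degree [Hollering et al., 2026]. For general graphs, one therefore relies on sufficient criteria. The best known is the HTC of Foygel et al. [2012], on which later criteria build [Weihs et al., 2018, Kumor et al., 2020].

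### 1.2 Algorithms for the half-trek criterion

The HTC tests a node by a maximum flow computation. Identified nodes become sources in the networks of other nodes, so a failed test may have to be repeated. The original algorithm takes time $O(n^5)$. Briefs and Bläser [2026] avoid the repetitions with incremental rank computations and obtain $O(n^4)$. If impractical subroutines are allowed, running the incremental flow algorithm of Chen et al. [2024] once per node gives $n^{3+o(1)}$.

Faster flow algorithms cannot lower this exponent, since writing down the $n$ networks of a dense graph already takes cubic time. Briefs and Bläser share work among the tests of one node. We also share work among different nodes, so that most of each network is never inspected individually.

### 1.3 Sampling, cutting planes and dynamic flows

Solving a problem on a sample and then adding the violated constraints goes back to Clarkson [1995]. Lattanzi et al. [2011] and Assadi [2024] use this approach for approximate matchings, and Blikstad et al. [2022] use vertex covers as cutting-plane queries for exact matchings. Liu [2024] relates approximate matchings in induced subgraphs to matrix–vector products. These works are the closest to ours in method.

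Our refinement step is inspired by an idea of Bernstein et al. [2024]: a flow needs few edges that jump far ahead in a suitable vertex order. We also adapt the incremental interior point method of van den Brand et al. [2023] and Chen et al. [2024].

### 1.4 Our results

Our main result, Theorem 2, computes the first $n^{1-\varepsilon}$ rounds of the HTC in time $O(n^{3-\delta})$. It uses the bound $\omega\le9/4$ from the preprint of OpenAI [2026]. The graph may be cyclic and may have arbitrary indegrees. We are not aware of an earlier subcubic bound for dense graphs, even for a single round.

The following results need only $\omega<2.38$:

- The first $n^{3/5}$ rounds can be computed in subcubic time (Theorem 2).
- On every graph, a proposed identification order can be checked for validity and maximality in subcubic time (Corollary 1).
- All vertex connectivities of a directed graph can be computed in time $O(n^{4-\delta})$ (Corollary 2).

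We also reduce triangle detection to one round of the HTC (Proposition 1), which explains the use of fast matrix multiplication. Our algorithms are of theoretical interest only.

The idea is as follows. Each node keeps a subquadratic set of edges and repeatedly proposes an obstruction to its flow. Matrix products shared by all nodes list the edges that refute these obstructions. On its own, this may need a linear number of repetitions. We show how to add edges so that few edges of an optimal solution can still refute any obstruction. After that, few repetitions suffice.

### 1.5 Organization of the paper

Section 2 fixes notation. Section 3 turns the HTC into a matching problem and states the main theorems. Section 4 gives the algorithm and its analysis, and Section 5 treats consequences and limits. Appendix A constructs a data structure used in Section 4. Appendix B bounds the error probability.

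## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph with $n$ nodes, directed edges $D$ and bidirected edges $B$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{sib}(v)$ for its neighbors in $B$.

A *half-trek* from $y$ to $w$ is given by a directed path, possibly of length zero, that starts in $\{y\}\cup\mathrm{sib}(y)$ and ends in $w$. The set $\mathrm{htr}(y)$ consists of all such $w$. A system of half-treks has *no sided intersection* if its nodes $y$ are distinct and its directed paths are pairwise disjoint.

For $S\subseteq V$, let
$$I_v(S)=\{y\notin\{v\}\cup\mathrm{sib}(v)\;:\;y\in S\text{ or }y\notin\mathrm{htr}(v)\}.$$
The node $v$ *passes given $S$* if there is a half-trek system with no sided intersection from a subset of $I_v(S)$ onto $\mathrm{pa}(v)$.

Put $S_0=\emptyset$. *Round $j$* computes the set $S_j$ of nodes that pass given $S_{j-1}$. These sets increase with $j$. The *depth* of $M$ is the least $r$ with $S_r=S_{r+1}$, and this $S_r$ is the output of the HTC. All edges into its nodes are generically identifiable [Foygel et al., 2012].

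We work on a Word-RAM, and $\tilde O$ hides polylogarithmic factors. The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [Bürgisser et al., 1997, Chapter 15]. Hence, if $\omega<2+\nu$, two $t\times t$ matrices of $O(\log n)$-bit integers can be multiplied in time $\tilde O(t^{2+\nu})$. We use the bounds $\omega<2.38$ [Coppersmith and Winograd, 1990] and $\omega\le9/4$ [OpenAI, 2026], as well as the following facts.

**Fact 1** (Chen et al., 2025). *A maximum matching in a bipartite graph with $m$ edges can be found in time $m^{1+o(1)}$ with high probability.*

**Fact 2** (Saranurak and Wang, 2019). *Let $\phi\in(0,1)$, and let a graph with $m$ edges, possibly with loops, be given. In time $\tilde O(m/\phi)$ one can, with high probability, partition its vertices so that every part induces a graph of conductance at least $\phi$ and only $\tilde O(\phi m)$ edges join different parts.*

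Conductance at least $\phi$ means that every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides.

## 3 An equivalent criterion in terms of matchings

We call the two sides of a bipartite graph $H$ *rows* and *columns*. For a row set $X$, let $\mathrm{def}(X)$ be the number of columns missed by a maximum matching that uses only rows of $X$. We call $X$ *saturating* if $\mathrm{def}(X)=0$.

The graph $H_M$ has the column set $V$ and two rows $\bar u$ and $u^*$ for each $u\in V$. The row $\bar u$ is adjacent to $u$ and its children. The row $u^*$ is adjacent to $u$ and its siblings. For $Y,W\subseteq V$, put
$$X(Y,W)=\{y^*:y\in Y\}\cup\{\bar u:u\notin W\}.$$
The next lemma is the classical translation of disjoint paths into matchings [Ingleton and Piff, 1973].

**Lemma 1.** *The largest half-trek system with no sided intersection from a subset of $Y$ to a subset of $W$ has size $|W|-\mathrm{def}(X(Y,W))$.*

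*Proof.* Take a system of size $j$ and end each path at its first node in $W$. For a half-trek from $y$ with path $w_0\to\dots\to w_\ell$, match $w_0$ to $y^*$ and each later $w_i$ to $\bar w_{i-1}$. Match every other column $w\notin W$ to $\bar w$. This misses $|W|-j$ columns.

Conversely, take a matching and start at any column in $W$. Whenever the current column is matched to a row $\bar u$, move to the column $u$. No column of $W$ is ever entered, and every other column can be entered from at most one column. So these $|W|$ walks are disjoint paths, and they follow directed edges backwards. Each ends at an unmatched column or at a column matched to some $y^*$. Those of the second kind form a half-trek system with no sided intersection. ∎

Thus all tests take place in the single graph $H_M$. This leads to the following *tracking problem*.

We are given a bipartite graph $H$ with $N$ vertices and at most $N$ row sets that grow during $r$ rounds. There are counters $0\le t_1\le\dots\le t_r\le N$ such that each set gains at most $t_j-t_{j-1}$ rows in round $j>1$. The sets and counters are fixed in advance but revealed one round at a time. After each round, we must report which sets are saturating.

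**Theorem 1.** *In each of the following cases, there are a $\delta>0$ and a randomized algorithm that solves the tracking problem in time $O(N^{3-\delta})$ with probability $1-O(1/N)$:*

*(a) $r\le N^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, using $\omega\le9/4$;*

*(b) $r\le N^{3/5}$, using $\omega<2.38$.*

*A set is reported as saturating only if a matching that proves this has been found.*

**Theorem 2.** *Let $r\le n^{1-\varepsilon}$ in case (a), or $r\le n^{3/5}$ in case (b). For every mixed graph with $n$ nodes, $S_r$ can be computed in time $O(n^{3-\delta})$ with probability $1-O(1/n)$. This is the full output of the HTC if the depth is at most $r$. The algorithm never outputs a node that the HTC does not identify.*

*Proof.* A transitive closure and one matrix product give all sets $\mathrm{htr}(v)$. Apply Theorem 1 to $H_M$, with the sets $X(I_v(S_{j-1}),\mathrm{pa}(v))$ and the counter $t_j=|S_{j-1}|$ in round $j$. By Lemma 1, the correct answer in round $j$ is $S_j$.

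These inputs depend only on $M$. Until the first error occurs, they equal the inputs that we compute from the previous answers, so the probability bound applies. Every reported node comes with a matching and hence a half-trek system. Induction over the rounds gives the last claim. ∎

## 4 A subcubic algorithm for the tracking problem

We may assume that $N$ is large and $\varepsilon\le2/5$. In case (b), let $\varepsilon=2/5$. Put $\beta=\varepsilon/8$, and fix $\gamma>0$ sufficiently small compared with $\beta$. All constants hidden in exponents $O(\gamma)$ are absolute. Define
$$\rho=\lceil N^\gamma\rceil,\qquad d_i=N/\rho^i,\qquad g_i=\rho^{11^{-i}}.$$
Let $K$ be the least index with $d_K\le N^\beta$. Then $K=O(1)$ and $d_K\ge1$. We multiply matrices with exponent $2+\nu$, where $\nu=1/4+\gamma$ in case (a) and $\nu=0.38$ in case (b).

Each row set is handled by its own *tracker*. Time spent by a single tracker is called *local*.

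### 4.1 Shared matrix products

Divide the vertices of $H$ into consecutive *buckets* of size $s$. A *request of size $s$* is a vector of $O(\log N)$-bit integers indexed by the vertices. For every vertex $v$ and every bucket, its answer contains the sum of the entries at the neighbors of $v$ in that bucket. Requests of size $N$ are called *plain*.

**Lemma 2.** *If $Q$ requests of size $s$ arrive in $\tau$ batches, they can be answered in total time*
$$\tilde O\!\left(N^2\left(\tau^{1-\nu}Q^\nu+Q\,s^{\nu-1}\right)\right).\tag{1}$$

*Proof.* A batch of $J$ requests amounts to $\lceil N/s\rceil$ products of an $N\times s$ matrix with an $s\times J$ matrix. Splitting them into square blocks of side $\min(s,J)$ gives time $\tilde O(N^2(J^\nu+Js^{\nu-1}))$. Now sum over the batches and use the concavity of $J^\nu$. ∎

At the start, we put each edge of $H$ into a sample $E_0$ independently with probability $1/\rho$. Let $\mu=2N^2/\rho$ and $k=\lceil4\rho\ln N\rceil$. From now on we assume the following properties, which are proved in Appendix B.

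**Lemma 3.** *With probability $1-O(N^{-3})$, the following hold.*

1. *Every vertex lies in at most $\mu/N$ sampled edges. In particular, $|E_0|\le\mu$.*
2. *Every vertex set $Z$ that spans no sampled edge spans at most $k|Z|$ edges.*
3. *Take any two partitions of any vertex set. Let $F$ consist of the edges that lie inside a part of the first but inside no part of the second. Then $|F|\le2\rho|F\cap E_0|+40\rho N\ln N$.*

The next lemma uses the reconstruction method of Becker et al. [2011].

**Lemma 4.** *If $Z$ spans no sampled edge, the edges it spans can be listed with $O(k)$ plain requests and local time $N^{1+O(\gamma)}$.*

*Proof.* Regard the vertices as distinct elements of a prime field of size between $N+1$ and $2N$. For $j=0,\dots,2k$, request the vector with entry $z^j$ at each $z\in Z$ and entry $0$ elsewhere. For each vertex, this gives its degree into $Z$ and the first $2k$ power sums of its neighbors in $Z$.

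By Lemma 3(2), some vertex of $Z$ has degree at most $2k$ in $Z$. Newton's identities and randomized root finding recover its neighbors in time polynomial in $k$. Remove this vertex from $Z$ and subtract its contribution from the sums of its neighbors. Lemma 3(2) still applies, so we can repeat until $Z$ is empty. ∎

Requests also speed up the search for augmenting paths. We call such a *search* *up to date* when it has established that its matching is maximum for the current row set $X$.

**Lemma 5.** *Let $d\ge1$ and $\sqrt N\le s\le N$. Start from a matching that misses at most $d$ columns, and let $X$ grow. A search that brings the matching up to date uses $O(dN/s)$ requests of size $s$ and local time $O(dNs)$ in total, plus $O(N)$ whenever it is resumed.*

*Proof.* Explore alternating paths from the unmatched columns, using only matched rows. Work in epochs. An epoch starts by requesting the indicator vector of the matched rows not yet reached. It ends after the column at which it has reached $s$ new rows.

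To process a column, correct its bucket counts for the fewer than $s$ rows reached earlier in the epoch. Then scan the buckets whose count is positive. Each scan costs $O(s)$ and finds a new row. One exploration therefore takes $O(N/s)$ requests and time $O(N(s+N/s))=O(Ns)$.

One more request finds all rows of $H$ that are adjacent to a reached column. The matching is maximum exactly as long as none of these is an unmatched row of $X$. Once there is such a row, augment and explore again. There are at most $d+1$ explorations. ∎

### 4.2 Hall pairs and exposed edges

Besides its current row set $X$, a tracker stores a growing set $E$ of edges between $X$ and the columns. It always contains all sampled edges at $X$.

A *Hall pair* $(T,R)$ consists of a column set $T$ and a set $R\subseteq X$ that contains all $E$-neighbors of $T$. By the König–Ore formula, a maximum matching in $E$ misses exactly $\max(|T|-|R|)$ columns. An edge of $H$ *violates* the pair if it joins $T$ to $X\setminus R$. Such an edge is not in $E$. Since $T\cup(X\setminus R)$ spans no sampled edge, there are at most $kN$ violating edges, and Lemma 4 lists them.

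**Lemma 6.** *Let $a$ assign weights in $[1/2,1]$ to the vertices, and let $1\le\theta\le N^2$. Suppose that $X$ and $E$ grow and that $|E|$ stays below a given bound $m\ge N$. There is a randomized data structure, the* oracle, *that answers each query in one of two ways:*

- *it returns a Hall pair with $a(T)-a(R)\ge\theta/2$;*
- *it stops, and every Hall pair satisfies $a(T)-a(R)<\theta$.*

*Its running time is $m^{1+o(1)}$ in total plus $N^{1+o(1)}$ per query. Insertions may depend on earlier answers.*

The proof is in Appendix A. The point of the lemma is that a query costs much less than reading $E$. A *probe* queries the oracle and, if it returns a pair, adds all violating edges to $E$.

For the analysis, we fix a reference matching $M^*$ for each tracker. Go through the rows of its final set in order of arrival. Keep a row if it can be matched together with the rows kept so far, and let $M^*$ match all kept rows. The matchable row sets form a matroid. Hence, at all times, the edges of $M^*$ at $X$ form a maximum matching for $X$. The algorithm does not know $M^*$, and $M^*$ does not depend on its random choices.

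An edge of $M^*$ is *$d$-exposed* if its row is not yet in $X$, or if it violates some Hall pair with $|T|-|R|\ge-d$.

The set of $d$-exposed edges only shrinks as $X$ and $E$ grow. Indeed, intersecting the set $R$ of a later Hall pair with the earlier $X$ gives an earlier Hall pair, and this does not decrease $|T|-|R|$.

**Lemma 7.** *Suppose that at most $\rho d_i$ edges are $d_i$-exposed, and that the oracle has unit weights and $\theta=d_{i+1}$. If it does not stop during $4\rho^2+1$ probes, then $\mathrm{def}(X)>d_{i+1}/4$.*

*Proof.* Suppose that $\mathrm{def}(X)\le d_{i+1}/4$. Every returned pair is then violated by at least $|T|-|R|-\mathrm{def}(X)\ge d_{i+1}/4$ edges of $M^*$. These edges are $d_i$-exposed, and the probe adds them to $E$. So the probes find more than $\rho^2d_{i+1}=\rho d_i$ distinct exposed edges, a contradiction. ∎

### 4.3 Reducing the number of exposed edges

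The following *refinement* carries the hypothesis of Lemma 7 from one scale to the next.

**Lemma 8.** *Let $1\le i<K$, $d=d_i$ and $g=g_i$. Suppose that*

- *$E$ contains a matching that misses at most $d$ columns,*
- *$|E|=\tilde O(N^2/g^{11})$, and*
- *at most $\rho d_{i-1}$ edges are $d_{i-1}$-exposed.*

*Then we can add $\tilde O(N^2/g)$ edges to $E$ so that, with probability at least $1-N^{-3}$, at most $\rho d$ edges are $d$-exposed. This takes local time $N^{2+o(1)}/g$, $N^{O(\gamma)}$ plain requests and $\tilde O(g)$ requests of size $\lceil g^4\rceil$.*

*Proof.* Put $h=g^{10}$, so that $h\le\rho^{10/11}$. We describe one trial, during which $X$ does not change.

**Step 1: splitting into classes.** We maintain a partition of $X$ and the columns into *classes*, starting with a single class. Let $G$ be the graph of the sampled edges that lie inside classes. For a Hall pair, let $\mathrm{cut}(T,R)$ be the number of edges of $G$ that leave $T\cup R$.

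Since $G\subseteq E$, all these edges go from $R$ to columns outside $T$. Their number is therefore the degree sum of $R$ in $G$ minus that of $T$. Define
$$a(v)=1-\frac{hd}{\mu}\deg_G(v).$$
By Lemma 3(1), $a(v)\ge1-hd/N\ge1/2$. Every Hall pair satisfies
$$a(T)-a(R)=|T|-|R|+\frac{hd}{\mu}\,\mathrm{cut}(T,R).\tag{2}$$

Start a new oracle with these weights and $\theta=4d$, and perform $\rho^2$ probes. If the oracle stops, go to Step 2. Otherwise, choose one of the $\rho^2$ returned pairs uniformly at random and split every class along its set $T\cup R$. Then update $G$ and repeat with a new oracle.

Every returned pair has $a(T)-a(R)\ge2d$. It also has $|T|-|R|\le d$, by the matching in $E$. So (2) gives $\mathrm{cut}(T,R)\ge\mu/h$. Each split removes these edges from $G$, so there are at most $h$ splits.

When the last oracle stops, (2) shows that
$$\mathrm{cut}(T,R)<5\mu/h\qquad\text{for all Hall pairs with }|T|-|R|\ge-d.\tag{3}$$
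This remains true when more edges are added to $E$.

**Few edges of $M^*\setminus E$ join different classes.** By (2), every returned pair satisfies
$$|R|-|T|\le\frac{hd}{\mu}\,\mathrm{cut}(T,R)-2d\le d_{i-1}.\tag{4}$$
So the edges of $M^*$ that violate it are $d_{i-1}$-exposed. Different probes have disjoint sets of violating edges. Let $x$ be the number of edges of $M^*$ that violate the chosen pair. Conditional on everything before the random choice,
$$\mathbb E[x]\le\rho d_{i-1}/\rho^2=d.$$

The edges of $M^*$ at $X$ miss at most $d$ columns. So at least $|T|-d-x$ rows of $R$ are matched into $T$. By (4), the number of rows of $R$ that are matched outside $T$ is at most
$$|R|-|T|+d+x\;\le\;\frac{hd}{\mu}\,\mathrm{cut}(T,R)+(x-d).$$
The values $\mathrm{cut}(T,R)$ of the chosen pairs add up to at most $\mu$. Summed over all splits, the right-hand side therefore has expectation at most $hd$.

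An edge between different classes is separated by some chosen pair. Either it violates that pair and has been added to $E$, or it goes from $R$ to a column outside $T$. Hence, in expectation, at most $hd$ edges of $M^*\setminus E$ join different classes.

**Step 2: edges inside classes.** Add $\lceil\mu/N\rceil$ loops to each vertex of $G$, and apply Fact 2 with $\phi=g^{-5}$. Call the resulting parts *pieces*. Each piece is connected, so it lies inside a class. A class or piece is *small* if it has fewer than $N/g$ vertices, and *large* otherwise. With $b=\lceil5N/g^5\rceil$, add the following edges of $H$ to $E$:

1. all edges inside small classes or small pieces;
2. all edges that join different pieces of one class;
3. for each vertex of a large piece, $b$ of its edges inside that piece, or all of them if it has fewer.

We claim that no edge inside a class is now $d$-exposed. Such an edge would not be in $E$, so it would join a row $u$ and a column $w$ of one large piece $U$. Both $u$ and $w$ would have at least $b$ $E$-neighbors in $U$.

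Suppose that the edge violates a Hall pair with $|T|-|R|\ge-d$. The $E$-neighbors of $w\in T$ lie in $R$, and those of $u\notin R$ lie outside $T$. So $U$ has at least $b$ vertices in $T\cup R$ and at least $b$ vertices outside it. The conductance of $U$ gives
$$\mathrm{cut}(T,R)\ge\phi\,b\,\mu/N\ge5\mu/h.$$
This contradicts (3) and proves the claim.

At most $d$ edges of $M^*$ have their row outside $X$. So the expected number of $d$-exposed edges is at most $(h+1)d\le\rho d/2$. By Markov's inequality, the trial succeeds with probability at least $1/2$. We run $\lceil3\log_2N\rceil$ independent trials from the same initial $E$ and keep the union of their edges.

**Cost.** Step 1 uses at most $h+1$ oracles on $\tilde O(N^2/g^{11})$ edges, which takes time $N^{2+o(1)}/g$. Its $N^{O(\gamma)}$ probes contribute $N^{1+O(\gamma)}$ time and edges. Fact 2 takes time $\tilde O(\mu g^5)=\tilde O(N^2/g)$.

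The edges of type 1 are found by testing $O(N^2/g)$ pairs of vertices. Only $\tilde O(\phi\mu)$ sampled edges have type 2, so Lemma 3(3) bounds the number of all edges of type 2 by $\tilde O(N^2/g^5)$. The same bound holds for type 3.

To find the edges of types 2 and 3, request the indicator vectors of the at most $2g$ large classes and pieces, with bucket size $s=\lceil g^4\rceil$. For every vertex of a large class, we then know how many neighbors it has in its class and in its piece within each bucket. For a small piece, the latter counts come from the edges of type 1.

We scan only buckets that contain a required edge. This costs $O(s)$ per edge, plus $O(N^2/s)$ for reading the counts. The total is $\tilde O(N^2/g)$. ∎

### 4.4 Correctness and running time

A tracker moves through the stages $0,\dots,K$. A stage $i<K$ *ticks* in the first round and in every round $j$ in which $\lfloor4t_j/d_{i+1}\rfloor$ changes. Since $\rho$ is an integer, a tick of stage $i$ is also a tick of all later stages below $K$.

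Stage $K$ *uses a search*. In case (a), so does every stage with $d_i\le N^{0.26}$. The search of stage $i$ starts from a maximum matching in $E$ (Fact 1) and has bucket size $\lceil N/(\rho d_i)\rceil$. By Lemma 5, it makes $O(\rho d_i^2)$ requests and needs local time $O(N^2/\rho)$, apart from resumptions.

**Algorithm 1: One round of a tracker in stage $i$** (initially $i=0$)

1. Add the new rows to $X$ and their sampled edges to $E$.
2. While $i<K$ and stage $i$ ticks in this round:
   - (a) If the stage has just been entered, apply Lemma 8 (unless $i=0$). Then start an oracle with unit weights and $\theta=d_{i+1}$, and start the search if the stage uses one.
   - (b) If there is a search, run it until it is up to date or needs its second request of this round. If it is up to date and $\mathrm{def}(X)>d_{i+1}/4$, leave the loop.
   - (c) Perform up to $4\rho^2+1$ probes. If the oracle stops, increase $i$. Otherwise leave the loop.
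3. If $i=K$, start or resume the search of stage $K$ and run it until it is up to date. Report $X$ as saturating if the matching covers all columns.

*Proof of Theorem 1.* **Correctness.** During a stage $i<K$, once step 2(a) is done, at most $\rho d_i$ edges are $d_i$-exposed. For $i=0$, this holds because $|M^*|\le N$. When the oracle of stage $i$ stops, $E$ contains a matching that misses fewer than $d_{i+1}$ columns. Lemma 8 then gives the claim for stage $i+1$. Its hypothesis on $|E|$ is checked below.

Suppose that a tracker remains in stage $i<K$ after a tick. By step 2(b) or Lemma 7, we have $\mathrm{def}(X)>d_{i+1}/4$. Fewer than $d_{i+1}/4$ rows arrive in the rounds before the next tick, and each lowers $\mathrm{def}(X)$ by at most one. So $X$ is not saturating in any of these rounds. In stage $K$, the search gives the exact answer.

**Local time.** A stage $i<K$ has $d_i>N^\beta$, and its number of ticks is
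$$\tau_i\le\min\{r,\;N^{1+O(\gamma)}/d_i\}\le N^{1-\beta+O(\gamma)}.$$
All probes together therefore take time $N^{2-\beta+O(\gamma)}\le N^2/\rho$ and add at most that many edges. By induction, $|E|=\tilde O(N^2/g_i)$ throughout stage $i$. Since $g_i=g_{i+1}^{11}$, this is the hypothesis of Lemma 8 for the next stage.

Oracles, refinements and searches take time $N^{2+o(1)}/g_K$ in total. Resuming searches takes time $O(rN)$. Summed over all trackers, the local time is $N^{3+o(1)}/g_K+O(N^{3-\varepsilon})$.

**Requests.** In each round, we treat the stages in increasing order. All trackers of a stage advance to their next request, and we answer requests of equal size as one batch. A tick needs $N^{O(\gamma)}$ batches. We apply (1) to four groups of requests.

*Requests of size $\lceil g_i^4\rceil$.* There are $\tilde O(Ng_i)$ of them. Since $\nu<1/2$, they cost
$$N^{3-\beta/2+O(\gamma)}+\tilde O(N^3/g_i).$$

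*Other requests in a stage $i<K$ without a search.* These are plain, and there are $N^{1+O(\gamma)}\tau_i$ of them. They cost $N^{2+\nu+O(\gamma)}\tau_i$. In case (a), we have $d_i>N^{0.26}$, so this is at most $N^{2.99+O(\gamma)}$. In case (b), we have $\tau_i\le N^{3/5}$, so it is at most $N^{2.98+O(\gamma)}$.

*Other requests in a stage $i<K$ with a search.* This occurs only in case (a). Write $d=d_i\le N^{0.26}$. If the search is up to date and step 2(c) is executed, the stage ends by Lemma 7. If it is not up to date, it has made a request in this tick. So each tracker makes requests in only $O(\rho d^2)$ ticks.

There are thus $N^{1+O(\gamma)}d^2$ requests, all of size at least $N/(\rho d)$, in $N^{1+O(\gamma)}/d$ batches. They cost
$$N^{3+O(\gamma)}\left(d^{-1/4}+d^{11/4}N^{-3/4}\right)\le N^{3+O(\gamma)}\left(N^{-\beta/4}+N^{-0.035}\right).$$

*Stage $K$.* There are $N^{1+2\beta+O(\gamma)}$ requests of size at least $N^{1-\beta-O(\gamma)}$, in $rN^{2\beta+O(\gamma)}$ batches. Using $\nu<1/2$ and $\beta=\varepsilon/8\le1/20$, they cost at most
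$$N^{3-\varepsilon/4+O(\gamma)}+N^{2.625+O(\gamma)}.$$

For sufficiently small $\gamma$, all these bounds are $O(N^{3-\delta})$ for some $\delta>0$. The error probability is bounded in Appendix B. ∎

## 5 Consequences and limits

Call a sequence $v_1,\dots,v_\ell$ of distinct nodes *valid* if each $v_j$ passes given $\{v_1,\dots,v_{j-1}\}$. Call it *maximal* if no other node passes given $\{v_1,\dots,v_\ell\}$. By monotonicity, a valid maximal sequence lists exactly the output of the HTC.

**Corollary 1.** *There is a $\delta>0$ such that, for every mixed graph, validity and maximality of a given sequence can be decided with high probability in time $O(n^{3-\delta})$.*

*Proof.* By Lemma 1, this asks which of $n$ known row sets of $H_M$ are saturating. Apply Theorem 1(b) with one round. ∎

**Corollary 2.** *There is a $\delta>0$ with the following property. For a directed graph with $n$ vertices, the maximum numbers of internally vertex-disjoint $s$–$t$ paths for all pairs $s\ne t$ can be computed with high probability in time $O(n^{4-\delta})$.*

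*Proof.* Regard the graph as a mixed graph with $B=\emptyset$. Let $Y$ consist of $s$, $t$ and the children of $s$, and let $W=\mathrm{pa}(t)\cup\{s,t\}$. Some largest system of disjoint paths from $Y$ to $W$ uses $s$ and $t$ as trivial paths. Its size is thus two more than the maximum number of internally disjoint $s$–$t$ paths of length at least two. An edge $s\to t$ contributes one further path.

By Lemma 1, it suffices to compute $\mathrm{def}(X(Y,W))$. Add to $H_M$ a further $n$ rows that are adjacent to all columns. The deficiency is the least number of these rows that make $X(Y,W)$ saturating. Binary search finds it for all pairs with $\tilde O(n)$ applications of Theorem 1(b), including repetitions to reduce the error. ∎

Solving one flow problem per pair takes time $n^{4+o(1)}$ on dense graphs, and this is conditionally optimal for combinatorial algorithms [Huang et al., 2023]. The HTC faces a similar obstacle.

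**Proposition 1.** *Triangle detection in a graph with $n$ vertices reduces in time $O(n^2)$ to computing the HTC on an acyclic mixed graph with $4n$ nodes and depth one.*

*Proof.* For each vertex $i$, create nodes $a_i,p_i,y_i,z_i$ and the edge $p_i\to a_i$. For every ordered pair $(i,j)$ of adjacent vertices, add $z_j\to p_i$ and $y_i\leftrightarrow z_j$. Join $a_i$ by a bidirected edge to every other node except the $y_j$ with $j$ adjacent to $i$.

The nodes $y_i$ and $z_i$ have no parents, so they pass in round one. So does $p_i$, by using its own parents. In every round, the nodes available to $a_i$ are exactly the $y_j$ with $j$ adjacent to $i$. A half-trek from $y_j$ to $p_i$ must have the form $y_j\leftrightarrow z_l\to p_i$. Hence $a_i$ passes in round one if $i$ lies in a triangle, and it never passes otherwise. ∎

A combinatorial $O(n^{3-\delta})$ algorithm for even one round would therefore give a truly subcubic combinatorial algorithm for Boolean matrix multiplication [Vassilevska Williams and Williams, 2018].

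We do not obtain a subcubic algorithm for all graphs. If the depth is $n^{1-o(1)}$ and no order is supplied, the requests of stage $K$ may arrive in batches too small to benefit from matrix multiplication. Whether this case can be solved in subcubic time remains open.

## A Maintaining Hall pairs

We use three further results. For arc lengths $\ell$, write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

**Fact 3** (min-ratio cycle solver; Chen et al., 2024). *There are a $\kappa=m^{-o(1)}$ and a deterministic data structure with the following properties. It stores a directed graph with at most $m$ arcs, lengths $\ell>0$, gradients $\nabla$, costs, a flow $f$, and parameters $q,\Gamma,\xi>0$. It can insert an arc with flow zero, return the cost of $f$, return $f$ in time $m^{1+o(1)}$, and perform a* step. *A step does one of two things.*

- *It certifies that $\nabla^T\Delta\ge-q\|\Delta\|_\ell$ for all circulations $\Delta$.*
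- *It adds to $f$ a circulation $\Delta$ with $\nabla^T\Delta=-\Gamma$ and $\|\Delta\|_\ell\le\Gamma/(\kappa q)$. It then reports some arcs with their flows. The lengths and gradients of these arcs may be updated.*

*Between reports of an arc $e$, the value $\ell_ef_e$ changes by at most $\xi$. In $t$ steps, at most $m^{o(1)}t\Gamma/(\kappa q\xi)$ arcs are reported. If the input numbers have polylogarithmically many bits, initialization takes time $m^{1+o(1)}$, and every other operation or report takes amortized time $m^{o(1)}$.*

**Fact 4** (Bernstein et al., 2022a). *In an unweighted graph with $N$ vertices under edge insertions and deletions, a spanner with $\tilde O(N)$ edges and polylogarithmic stretch can be maintained explicitly in polylogarithmic amortized update time. This holds with high probability against an adaptive adversary.*

**Fact 5** (Bernstein et al., 2022b). *Consider a directed graph with $m$ arcs, integer weights of polylogarithmically many bits, and no negative cycle. Its single-source distances can be computed in time $\tilde O(m)$ with high probability.*

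The interior point method below follows Chen et al. [2024]. What we add is the extraction of a Hall pair from a spanner.

*Proof of Lemma 6.* **The network.** Add a vertex $z$. Create an arc $w\to u$ of cost $0$ for each edge of $E$ between a column $w$ and a row $u$. Create an arc $w\to z$ of cost $1$ for each column, and an arc $z\to u$ of cost $0$ for each row of $H$. From now on, let $m\le N^2$ bound the number of all arcs.

Each column $w$ sends $a(w)$ units of flow, and each row $u$ receives $a(u)$ units. Initially, only the arcs at $z$ carry flow. With $\eta=N^{-4}$, we maintain $x_e:=f_e+\eta>0$ on all arcs. The constraints at rows and columns then imply $x_e\le2$.

Let $c(f)$ be the cost of $f$. Every Hall pair satisfies
$$a(T)-a(R)\le c(f)+(N+m)\eta.$$
So we may stop as soon as $c(f)\le3\theta/4$.

**Phases.** A phase starts with the power of two $F$ for which $F/2<c(f)\le F$, and it ends when $c(f)\le F/2$. There are $O(\log N)$ phases. Let $\alpha=1/(A\log_2N)$ for a sufficiently large constant $A$, and define
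$$\Psi=\sum_e x_e^{-\alpha},\qquad\Phi=\frac mF\,c(f)+\Psi.$$
In each phase, we initialize Fact 3 with
$$\ell_e\approx x_e^{-1-\alpha},\qquad\nabla_e=\frac mF\,c_e-\alpha\ell_e,$$
where $c_e$ is the cost of $e$. The lengths are rounded to relative accuracy $\xi$, and we refresh $\ell_e$ and $\nabla_e$ whenever $e$ is reported.

Group the arcs by their lengths, rounded to powers of two, and apply Fact 4 to each group, ignoring directions. The union of the spanners has some polylogarithmic stretch $L$ with respect to $\ell$. Set
$$q=\frac{\alpha}{3L},\qquad\xi=\frac{\kappa q}{8},\qquad\Gamma=\kappa q\xi=8\xi^2.$$
To answer a query, we perform steps, changing phases when necessary, until we may stop or a step returns the certificate.

**The number of steps.** A step has $\|\Delta\|_\ell\le\xi$. So at any point during a step, $\ell_ef_e$ is within $2\xi$ of its value at the last refresh of $e$. At that refresh we had $\ell_e\ge0.9/x_e$. Hence $x_e$ has changed by a factor within $1\pm2.3\xi$. In particular, it stays positive, and $x_e^{-1-\alpha}$ is within a factor $1\pm4\xi$ of $\ell_e$.

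Throughout the step, the gradient of $\Phi$ therefore differs from $\nabla$ by at most $4\xi\ell_e$ in coordinate $e$. The step changes $\Phi$ by at most $-\Gamma+4\xi^2=-\Gamma/2$.

An insertion raises $\Phi$ by $\eta^{-\alpha}\le2$. Moreover, $c(f)\ge-F$ always, and $c(f)\le F$ at the start of a phase. So within a phase, $\Psi$ exceeds its starting value by at most $2m$ plus twice the number of insertions. It follows that
$$\Psi=O(m\log N)\tag{5}$$
at all times, with a constant independent of $A$.

Thus there are $m^{1+o(1)}$ steps that change $f$, and $m^{1+o(1)}$ reports and spanner updates. By (5), we also have $x_e\ge2^{-O(\log^2N)}$. So numbers with polylogarithmically many bits suffice, and there are only polylogarithmically many groups of lengths. The union of the spanners has $\tilde O(N)$ arcs.

**Extracting a Hall pair.** Suppose that a step returns the certificate. Consider the difference constraints
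$$|\nabla_e-(\pi_v-\pi_{v'})|\le q\ell_e\qquad\text{for all spanner arcs }e=(v,v').$$
A negative cycle in this system would be a circulation that contradicts the certificate. So Fact 5 finds a solution $\pi$ with $\pi_z=0$ in time $\tilde O(N)$.

Any other arc $e=(v,v')$ forms a cycle with a spanner path of length at most $L\ell_e$. Applying the certificate to both orientations of this cycle, and the constraints to the path, gives
$$|\nabla_e-(\pi_v-\pi_{v'})|\le q(1+L)\ell_e+qL\ell_e\le\alpha\ell_e.$$
Put $y=(F/m)\pi$ and $\sigma_e=c_e-(y_v-y_{v'})$. By the definition of $\nabla_e$, every arc satisfies
$$0\le\sigma_e\le2\alpha\ell_eF/m.$$

The lower bound says that $y_w\le1$ for all columns $w$, that $y_u\ge0$ for all rows $u$, and that $y_w\le y_u$ for all edges of $E$. The upper bound and (5) give, for large $A$,
$$c(f)-\Big(\sum_wa(w)y_w-\sum_ua(u)y_u\Big)=\sum_e\sigma_ef_e\le\sum_e\sigma_ex_e\le\frac{3\alpha F}{m}\Psi\le\frac F{100}.$$
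Since $c(f)>F/2$ and $c(f)>3\theta/4$, the expression in parentheses is at least $\theta/2$.

For $t\in[0,1)$, let $T_t$ be the set of columns with $y_w>t$, and let $R_t$ be the set of rows of $X$ with $y_u>t$. Each $(T_t,R_t)$ is a Hall pair. The average of $a(T_t)-a(R_t)$ over $t$ is at least the expression in parentheses. Sorting the values of $y$ finds a suitable $t$ in time $\tilde O(N)$. ∎

## B Error estimation

*Proof of Lemma 3.* Part 1 follows from a Chernoff bound, since every vertex lies in at most $N/\rho$ sampled edges in expectation.

For part 2, consider a set of $j$ vertices that spans more than $kj$ edges. It spans no sampled edge with probability at most $e^{-kj/\rho}\le N^{-4j}$. There are at most $N^j$ such sets, and we sum over $j\ge1$.

For part 3, there are at most $2^NN^{2N}$ choices of $F$. If $|F|\ge40\rho N\ln N$, then $|F\cap E_0|<|F|/(2\rho)$ has probability at most $e^{-|F|/(8\rho)}\le N^{-5N}$. A union bound finishes the proof. ∎

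Apart from the sample, Algorithm 1 can fail in two ways.

1. One of the $O(N)$ refinements may fail. Each does so with probability at most $N^{-3}$. Here we use that the reference matchings are independent of the random choices.
2. A randomized subroutine may fail, namely root finding or one of Facts 1, 2, 4 and 5. There are $O(N^3)$ calls, and we make each fail with probability at most $N^{-5}$.

The total failure probability is therefore $O(1/N)$. We halt the algorithm if it exceeds its time bound, and we check every final matching against $H$ before reporting it. So a failure can only cause a saturating set to be missed.
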